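# Asymptotically Isospectral Perturbations of Heavy-Tailed Wigner Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P=b_n^{-1}A+\theta vv^T$, where $A$ is a Wigner matrix with symmetrically distributed entries of tail index $\alpha\le4$, $b_n$ is the order of its largest entry, and $v\in\mathbb S^{n-1}$. Diaconu showed that the limit law of $\lambda_1(P)$ does not depend on $v$ when $\alpha<4$, and gave separate formulas for localized and delocalized $v$ when the tail is asymptotic to $cx^{-4}$. We study how far independence of $v$ extends. Suppose $\alpha>2$, the entries have a smooth density that dominates each of its derivatives, and $\theta$ is drawn from a density. Then the joint laws of all $n$ eigenvalues for two directions are at total variation distance $o(1)$. The directions are arbitrary if $\alpha>3$. If $\alpha\le3$, all but boundedly many of their coordinates must be at most $n^{-\beta}$ in modulus, with $\beta>1-\alpha/4$, which allows both $e_1$ and the constant vector. The same holds for fixed noncritical $\theta$ once the outlier is deleted. The index two cannot be lowered: for $\alpha<2$ the eigenvalues determine the limiting distribution of the numbers $\sqrt n|v_i|$, and for tails asymptotic to $cx^{-2}$ the distance between the laws for $e_1$ and the constant vector stays bounded away from zero.

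## 1 Introduction

A low rank signal in a noisy matrix is usually sought in the eigenvalues, so it is natural to ask what they can reveal about it. The basic model is $n^{-1/2}A+\theta vv^T$, with $A$ a Wigner matrix, $\theta>0$ and $v\in\mathbb S^{n-1}$. For Gaussian noise, the work of Péché [14] and Féral and Péché [9] shows that the largest eigenvalue tends to
$$f(\theta)=\begin{cases}2,&\theta\le1,\\ \theta+\theta^{-1},&\theta\ge1.\end{cases}$$
The Gaussian ensembles are rotationally invariant, so their perturbed eigenvalues carry information about $\theta$ and none about $v$.

For other entries the direction matters. The two standard choices are
$$v=e_1\qquad\text{and}\qquad v=n^{-1/2}(1,\dots,1).\tag{1.1}$$
With light tails and $\theta>1$, the outlier has Gaussian fluctuations for the second choice [9], while for the first they involve the law of $a_{11}$ (Capitaine, Donati-Martin and Féral [4]). The next eigenvalues stick to those of the unperturbed matrix for every $v$ (Knowles and Yin [12]). Results on the joint law of the whole spectrum include the contiguity theorem of Perry et al. [15] and the total variation bounds obtained by Chen and Li [5] under a low-degree hypothesis. Both use a Gaussian reference ensemble.

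Heavy tails rule out such a reference. Soshnikov [16] and Auffinger, Ben Arous and Péché [2] proved that below tail index four the extreme eigenvalues follow the largest entries and converge to a Poisson process. At index four, Diaconu [6] and Han [10] found the image of a Poisson process under $f$.

Throughout, $A$ is a real symmetric matrix, $(a_{ij})_{i\le j}$ are i.i.d., and $a_{11}\overset d=-a_{11}$. We say that the entries have *index* $\alpha\in(0,4)$ if $\mathbb P(|a_{11}|>x)$ is regularly varying with exponent $-\alpha$, and then put
$$b_n=\inf\{x:\mathbb P(|a_{11}|\ge x)\le2n^{-2}\}=n^{2/\alpha+o(1)}.$$
They have *index* $4$ if $x^4\mathbb P(|a_{11}|>x)$ has a limit in $(0,\infty)$, and then $b_n=\sqrt n$. For $\alpha>2$ we assume $\mathbb Ea_{11}^2=1$. Let
$$P(\theta,v)=b_n^{-1}A+\theta vv^T.$$

Diaconu [7] proved that for $\alpha<4$ and every $v$, $\lambda_1(P)\Rightarrow\max(\theta,E_\alpha)$, where $E_\alpha$ denotes the Fréchet limit of $b_n^{-1}\max|a_{ij}|$. For $\alpha=4$ the limit in [7] is $\max(f(\theta),f(E_4))$ if $v$ is localized and $\max(F(\theta),f(E_4))$ if $\|v\|_\infty\to0$. Here $F\ge2$ is a nondecreasing function defined combinatorially, whose transition is placed in $[1,128/89]$. This raises two questions. How much of the spectrum is independent of $v$? And which features of it can separate localized from delocalized directions?

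### 1.1 Results

Let $\Lambda(\theta,v)$ be the vector of all eigenvalues of $P(\theta,v)$ in decreasing order. Call $\theta$ *subcritical* if $\alpha=4$ and $\theta<1$, *critical* if $\alpha=4$ and $\theta=1$, and *supercritical* otherwise. In the last case put $z(\theta)=\theta$ for $\alpha<4$ and $z(\theta)=f(\theta)$ for $\alpha=4$, and let $\Lambda^\circ(\theta,v)$ be $\Lambda(\theta,v)$ without its entry nearest to $z(\theta)$. For subcritical $\theta$, set $\Lambda^\circ=\Lambda$.

The first theorem assumes that $a_{11}$ has a smooth density $p$ with
$$|p^{(k)}|\le C_kp\qquad\text{for every }k\ge1.\tag{1.2}$$
Student's distributions are examples. When $\alpha\le3$, it also assumes that for some fixed $k_0$ and $\beta>1-\alpha/4$,
$$|v_i|\le n^{-\beta}\quad\text{for all but at most }k_0\text{ indices }i.\tag{1.3}$$
For $\alpha>2$, both vectors in (1.1) satisfy (1.3).

**Theorem 1.** *Suppose the entries have index $\alpha\in(2,4]$ and satisfy (1.2). Let $v,\tilde v\in\mathbb S^{n-1}$ be deterministic, and if $\alpha\le3$ assume that both satisfy (1.3).*

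*(a) For fixed noncritical $\theta>0$,*
$$d_{TV}\big(\Lambda^\circ(\theta,v),\Lambda^\circ(\theta,\tilde v)\big)\to0.$$

*(b) If $\theta$ is independent of $A$ and has a fixed density on $(0,\infty)$, then*
$$d_{TV}\big(\Lambda(\theta,v),\Lambda(\theta,\tilde v)\big)\to0.$$

In (b), the two models can therefore be coupled to have exactly the same eigenvalues with probability tending to one. Equivalently, the two error probabilities of any eigenvalue test between them sum to $1-o(1)$. The outlier is deleted in (a) because its fluctuations can depend on $v$ even for light tails [4].

*Remark.* At $\alpha=4$, part (b) forces the two limit laws of [7] to agree for almost every $\theta$. Since $F$ is monotone and $f$ is continuous, $F=f$, and both transitions occur at $1$. We do not claim this first order identity as new.

Some regularity of the entries is necessary. Suppose they are integers of both parities, $t$ is irrational, $X=A+tvv^T$, and $v^TAv$ is rational. Then $\operatorname{tr}X^2-(\operatorname{tr}X)^2\in\mathbb Z+2\mathbb Z\operatorname{tr}X$ exactly when $v^TAv\in\mathbb Z$. Hence (b) fails for $e_1$ and $(e_1+e_2)/\sqrt2$.

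The following heuristic explains the index two. A large entry $a_{ij}$ gives $A$ two eigenvalues near $\pm|a_{ij}|$, whose sum is about $a_{ii}+a_{jj}$. If $|a_{ij}|\ll b_n$, the perturbation changes this sum by about $-2a_{ij}v_iv_j$. For the constant vector, the squares of these changes add up to order $n^{-2}\sum a_{ij}^2$, the sum running over the large entries. This vanishes for $\alpha>2$ and diverges for $\alpha<2$.

In the latter case the spectrum reveals a great deal. Say that $v$ has *profile* $\nu$ if $n^{-1}\sum_i\delta_{\sqrt n|v_i|}$ converges weakly to $\nu$. The vectors in (1.1) have profiles $\delta_0$ and $\delta_1$. The next two results do not need (1.2).

**Theorem 2.** *Suppose the entries have index $\alpha\in(0,2]$ and $x^2\mathbb P(|a_{11}|>x)\to\infty$, which is automatic for $\alpha<2$. If $v,\tilde v$ have different profiles, then both distances in Theorem 1 tend to one.*

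**Theorem 3.** *Suppose $x^2\mathbb P(|a_{11}|>x)\to c_0\in(0,\infty)$, and let $v,\tilde v$ be the vectors in (1.1). Then both distances in Theorem 1 have positive lower limits.*

Thus for Student entries with $\alpha\le4$ degrees of freedom, the two standard models are asymptotically isospectral in the sense of Theorem 1 if and only if $\alpha>2$. We do not know whether (1.3) can be dropped for $2<\alpha\le3$. The critical value in (a), and the remaining tails of index two, are not treated.

The proof of Theorem 1 extracts a small Gaussian component from $A$ by the reverse heat flow of Erdős et al. [8]. Averaging over that component makes every bounded function of the spectrum smooth, with a gradient that is small wherever eigenvalues are dense. We pair this gradient with the displacement of the eigenvalues caused by changing $v$. The main difficulty is the polynomially many eigenvalues outside the bulk, whose density varies widely. They are grouped into blocks adapted to that density, and no local law is needed. Theorems 2 and 3 carry Soshnikov's approximate eigenvectors [16] to second order.

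"With high probability" means with probability tending to one. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large. Section 2 develops the comparison method, Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3.

## 2 Gaussian Smoothing and Total Variation

Fix $\epsilon\in(0,1/10)$, and set
$$\tau=n^{-\epsilon},\qquad\kappa=\tau^3,\qquad\rho=\sqrt{(1-\tau)n}.$$
Let $W$ be a GOE matrix with variance $1$ off the diagonal and $2$ on it. For a vector $x$ of length at most $n$, let $\mathcal K(x)$ be the law of the spectrum of $\operatorname{diag}(x)+\sqrt\tau W$. It is unchanged if $\operatorname{diag}(x)$ is replaced by any symmetric matrix with spectrum $x$. Subsection 2.1 bounds the derivatives of $\mathcal K$, and Subsection 2.2 gives conditions under which $\mathcal K(x)$ and $\mathcal K(y)$ are close.

### 2.1 Smoothed Functions of the Spectrum

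For measurable $h$ with $|h|\le1$, define the smooth functions
$$\Phi(X)=\mathbb E\,h(\operatorname{spec}(X+\sqrt\tau W)),\qquad\varphi(x)=\Phi(\operatorname{diag}(x)).$$
The next lemma combines two classical ideas: Bessel's inequality for Hermite polynomials bounds Gaussian derivatives (see [11]), and derivatives of spectral functions involve divided differences (see [13]).

**Lemma 1.** *Let $x$ have distinct entries, and put $g_k=\partial_k\varphi(x)$. There are numbers $\mathcal E(K)\ge0$, indexed by nonempty sets of indices, with $\sum_K\mathcal E(K)\le1$ and the following property. If $B$ is a set of $N$ indices and $\max_{k,l\in B}|x_k-x_l|\le\sqrt{\tau N}/4$, then for $k,l\in B$,*
$$g_k^2\le\frac C{\tau N}\sum_{K\subset B}\mathcal E(K),\qquad|g_k-g_l|\le\frac C{\tau N}|x_k-x_l|.$$

*Proof.* Define
$$g[K]=\sum_{k\in K}g_k\prod_{l\in K\setminus\{k\}}(x_k-x_l)^{-1},\qquad\mathcal E(K)=2(|K|-1)!\,\tau^{|K|}g[K]^2.$$
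Take a cycle with vertex set $K$, where $|K|=r\ge3$, and place $s_1,\dots,s_r$ symmetrically in the entries of $\operatorname{diag}(x)$ given by its edges. Modulo $s_1^2,\dots,s_r^2$, the characteristic polynomial of the $K\times K$ block is $\prod_{k\in K}(z-x_k)-2s_1\cdots s_r$. Its roots are analytic near $s=0$. Modulo the same terms, $x_k$ therefore moves by $2s_1\cdots s_r\prod_{l\in K\setminus\{k\}}(x_k-x_l)^{-1}$. Hence $\partial_{s_1}\cdots\partial_{s_r}\Phi=2g[K]$ at $s=0$. Similarly, a single entry $s$ at $(k,l)$ moves $x_k$ by $s^2/(x_k-x_l)+O(s^4)$, so $\partial_s^2\Phi=2g[\{k,l\}]$.

The variables $W_{kk}/\sqrt2$, $(W_{kl}^2-1)/\sqrt2$, and the products of entries of $W$ along cycles are orthonormal. By Gaussian integration by parts, their inner products with $h(\operatorname{spec}(\operatorname{diag}(x)+\sqrt\tau W))$ are
$$\sqrt{2\tau}\,g_k,\qquad\sqrt2\,\tau g[\{k,l\}],\qquad2\tau^{r/2}g[K].$$
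There are $(r-1)!/2$ cycles on $K$, so Bessel's inequality gives $\sum_K\mathcal E(K)\le1$.

For any ordering $k_1,\dots,k_N$ of $B$, the polynomial interpolating the points $(x_k,g_k)_{k\in B}$ has the Newton form
$$\Psi(z)=\sum_{r=1}^Ng[\{k_1,\dots,k_r\}]\prod_{i<r}(z-x_{k_i}).$$
Choose the ordering uniformly at random, and write $\mathcal E_B=\sum_{K\subset B}\mathcal E(K)$. Since $N(N-1)\cdots(N-r+1)\ge(N/e)^r$,
$$\mathbb E\,g[\{k_1,\dots,k_r\}]^2\le\binom Nr^{-1}\frac{\mathcal E_B}{2(r-1)!\,\tau^r}\le r\,\mathcal E_B\Big(\frac e{\tau N}\Big)^r.$$
Average the Newton form and its derivative over the ordering. As $\sqrt e/4<1$, the resulting series give $|\Psi|\le C\sqrt{\mathcal E_B/(\tau N)}$ and $|\Psi'|\le C/(\tau N)$ on the convex hull of $(x_k)_{k\in B}$. ∎

### 2.2 Comparison of Two Spectra

Fix an integer $d\ge1$, and let $\sigma^2=\tau/(400(2d+1))$. Let $\lambda=(\lambda_j)$ be a reference family of at most $n$ real numbers. Call $j$ *outer* if $|\lambda_j|>(2+\kappa)\rho$, and write $\sum_{\rm out}$ for sums over such $j$.

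Let $\ell_j$ be the largest $\ell\in\{\sigma,2\sigma,4\sigma,\dots\}$ for which $[\lambda_j-\ell,\lambda_j+\ell]$ contains at least $\ell^2/\sigma^2$ reference points. Then $\sigma\le\ell_j\le\sigma\sqrt n$, so $O(\log n)$ lengths occur. A *block* $\mathfrak b$ is a nonempty set consisting of all outer $j$ with a given length $\ell_j=\ell_{\mathfrak b}$ and with $\lambda_j$ in a given interval $U_{\mathfrak b}=[i\ell_{\mathfrak b},(i+1)\ell_{\mathfrak b})$, $i\in\mathbb Z$. We have
$$|\mathfrak b|\le\frac{4\ell_{\mathfrak b}^2}{\sigma^2},\qquad\sum_{\rm out}\frac1{|\lambda_j|\ell_j}\le\frac{C\log^2n}\tau.\tag{2.1}$$
The first bound follows from the maximality of $\ell_j$. For the second, outer points satisfy $|\lambda_j|\ge20\ell_j$. Thus $i\ne0$ and each block contributes at most $8/(\sigma^2|i|)$, while there are at most $n$ blocks.

Write $N_x(E)=\#\{k:x_k>E\}$.

**Lemma 2.** *Let $x,y$ be decreasing vectors of the same length, with $x$ strictly decreasing, and put $\xi=N_y-N_x$. Assume:*

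*(C1) $N_x,N_y,N_\lambda$ differ pairwise by at most $d$.*

*(C2) For $|E|\le(2+4\kappa)\rho$, at least $\kappa^{3/2}n$ reference points lie within $8\kappa\rho$ of $E$.*

*(C3) $|\int_I\xi|\le\tau^7\rho$ for every interval $I\subset[-3\rho,3\rho]$.*

*(C4) The outer indices carry weights $\omega_j=\omega_j'+\omega_j''\ge n^{-2}$, with $\omega_j',\omega_j''\ge0$, such that*
$$\Big(\sum_{\rm out}\omega_j'^2\Big)^{1/2}+\sum_{\rm out}\frac{\omega_j''}{\ell_j}\le\tau^2,\tag{2.2}$$
*and $\sum_{\rm out}\omega_j/|E-\lambda_j|\ge1$ for almost every $E$ with $|E|>(2+2\kappa)\rho$ and $\xi(E)\ne0$.*

*Then $d_{TV}(\mathcal K(x),\mathcal K(y))\le C\tau$.*

*Proof.* Fix $h$ and $s\in[0,1)$, and let $x^s=(1-s)x+sy$ and $g_k=\partial_k\varphi(x^s)$. It suffices to prove $|\sum_kg_k(y_k-x_k)|\le C\tau$.

Let $I_k$ be the closed interval between $x_k$ and $y_k$. Because the vectors are ordered, almost every $E$ lies in exactly $|\xi(E)|\le d$ of these intervals, and for each of them $y_k-x_k$ has the sign of $\xi(E)$. Also $N_{x^s}$ lies between $N_x$ and $N_y$. Hence the numbers of points of $x^s$ and $\lambda$ in any interval differ by at most $2d$. Let $D=[-(2+2\kappa)\rho,(2+2\kappa)\rho]$, and split the sum into two cases.

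*Case 1: $I_k$ meets $D$.* By (C3), $|I_k|\le\tau^7\rho$. Apply Lemma 1 to the points of $x^s$ within $8\kappa\rho$ of $x_k^s$. By (C2) their number $N$ is at least $\tau^{9/2}n/2$, so the diameter condition holds. For any two indices of this case we obtain
$$|g_k|\le C\tau^{-3}\rho^{-1},\qquad|g_k-g_l|\le C\tau^{-6}\rho^{-2}|x_k^s-x_l^s|.$$
For points more than $8\kappa\rho$ apart, the second bound follows from the first. Thus $g_k=\bar g(x_k^s)$ for a function $\bar g$ on $\mathbb R$ with these supremum and Lipschitz bounds.

The intervals of this case have total length $O(\rho)$, and at most $2d$ of them extend beyond $D$. Replacing $g_k(y_k-x_k)$ by $\int_{x_k}^{y_k}\bar g$ therefore shows that their contribution is $\int_D\bar g\,\xi+O(\tau)$. Integration by parts and (C3) bound this by $C\tau$.

*Case 2: $I_k$ is disjoint from $D$.* Write $\omega(\mathfrak b)=\sum_{j\in\mathfrak b}\omega_j$. By (2.1), (2.2) and the Cauchy–Schwarz inequality,
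$$\mathcal S:=\Big(\sum_{\mathfrak b}\frac{\omega(\mathfrak b)^2}{\ell_{\mathfrak b}^2}\Big)^{1/2}\le\frac2\sigma\Big(\sum_{\rm out}\omega_j'^2\Big)^{1/2}+\sum_{\rm out}\frac{\omega_j''}{\ell_j}\le C\tau^{3/2}.$$
Let $3U_{\mathfrak b},5U_{\mathfrak b}$ denote concentric dilates. Since $\omega(\mathfrak b)\le\mathcal S\ell_{\mathfrak b}$, the blocks with $E\notin3U_{\mathfrak b}$ contribute at most $C\mathcal S\log^2n\le1/2$ to the sum in (C4). So $\sum_{\mathfrak b}\psi_{\mathfrak b}\ge1$ almost everywhere on $I_k$, where
$$\psi_{\mathfrak b}(E)=\mathbf 1_{3U_{\mathfrak b}}(E)\sum_{j\in\mathfrak b}\min\Big(1,\frac{2\omega_j}{|E-\lambda_j|}\Big),\qquad\int\psi_{\mathfrak b}\le C\omega(\mathfrak b)\log n.$$
For each length $\ell\le|I_k|$, at most $5|I_k|/\ell$ blocks of that length have $3U_{\mathfrak b}$ meeting $I_k$. All such blocks together contribute at most $C\mathcal S|I_k|\log^2n\le|I_k|/2$ to $\sum_{\mathfrak b}\int_{I_k}\psi_{\mathfrak b}$. Every other contributing block has $I_k\subset5U_{\mathfrak b}$. Hence
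$$|I_k|\le2\sum_{\mathfrak b:\,I_k\subset5U_{\mathfrak b}}\int_{I_k}\psi_{\mathfrak b}.$$
Put $B_{\mathfrak b}=\{k:x_k^s\in5U_{\mathfrak b}\}$ and $\Gamma_{\mathfrak b}=\max_{k\in B_{\mathfrak b}}|g_k|$, with $\max\emptyset=0$. Summing over the indices of this case,
$$\sum_k|g_k||I_k|\le C\log n\sum_{\mathfrak b}\Gamma_{\mathfrak b}\,\omega(\mathfrak b)\le C\mathcal S\log n\Big(\sum_{\mathfrak b}\Gamma_{\mathfrak b}^2\ell_{\mathfrak b}^2\Big)^{1/2}.\tag{2.3}$$
If $N=|B_{\mathfrak b}|\ge1$, then $\ell_{\mathfrak b}^2/\sigma^2\le N+2d\le(2d+1)N$, which gives $5\ell_{\mathfrak b}\le\sqrt{\tau N}/4$. Lemma 1 yields $\Gamma_{\mathfrak b}^2\ell_{\mathfrak b}^2\le C\sum_{K\subset B_{\mathfrak b}}\mathcal E(K)$. Each $K$ lies in at most six of the sets $B_{\mathfrak b}$ of a given length. Thus (2.3) is at most $C\mathcal S\log^{3/2}n\le C\tau$. ∎

## 3 Tails with Index $\alpha\in(2,4]$

Choose $q\in(2,\alpha)$ and $\delta\in(0,1/13)$ such that
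$$(\tfrac12-\delta)(q-1)>1\ \text{ if }\alpha>3,\qquad(\tfrac12-\delta)(q-2)>1-2\beta\ \text{ if }\alpha\le3.\tag{3.1}$$
Call a random quantity *negligible* if, with high probability, its norm is at most $n^{-c}\tau^{-C}$, with exponents independent of $\epsilon$. Only finitely many such quantities occur. We take $\epsilon<\delta/3$ small enough that each is at most $\tau^8$ with high probability.

Following [8], fix an integer $L>2/\epsilon$, and for $0\le s\le2\tau$ let
$$p_s=\sum_{j<L}\frac{(-s/2)^j}{j!}\,p^{(2j)}.$$
By (1.2), $p_s=(1+O(\tau))p$. Integration by parts shows that $p_s$ is an even probability density of variance $1-s$. The $s$-derivative of $p_s*N(0,s)$ has $L^1$ norm $O(s^{L-1})$, so this convolution is within $O(\tau^L)$ of $p$ in $L^1$. Let $Y$ be symmetric with independent entries, of density $p_\tau$ above the diagonal and $p_{2\tau}$ on it. With $W$ independent of $Y$,
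$$d_{TV}(A,Y+\sqrt\tau W)=O(n^2\tau^L)=o(1).\tag{3.2}$$
The entries of $Y$ have bounded $q$th moments, and its law is invariant under conjugation by signed permutation matrices. Define
$$x(\theta)=\operatorname{spec}(Y+b_n\theta vv^T),\qquad y(\theta)=\operatorname{spec}(Y+b_n\theta\tilde v\tilde v^T).$$

Fix a noncritical $\theta_0$ and a small $\gamma>0$, and let $Q=[\theta_0-\gamma/2,\theta_0+\gamma/2]$. If $\theta_0$ is supercritical, put $z_0=z(\theta_0)$ and $\mathcal W=b_n[z_0-\gamma,z_0+\gamma]$, and let $\Omega$ be the event that $b_n^{-1}Y$ has no eigenvalue within $3\gamma$ of $z_0$. If $\theta_0$ is subcritical, let $\mathcal W$ be empty and $\Omega$ the sure event.

By [2, Theorem 1] for $\alpha<4$ and [10, Theorem 1.2] for $\alpha=4$, the eigenvalues of $b_n^{-1}A$ in $(0,\infty)$, respectively $(2,\infty)$, converge in law to a Poisson process with locally bounded intensity. Since $\|\sqrt\tau W\|=o_p(b_n)$, (3.2) gives
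$$\limsup_n\mathbb P(\Omega^c)\le C\gamma,\tag{3.3}$$
locally uniformly in $\theta_0$.

We prove that the following hold on $\Omega$, outside an event of probability $o(1)$.

**(A)** In the supercritical case, for every $\theta\in Q$ the vectors $x(\theta)$ and $y(\theta)$ each have exactly one entry in $\mathcal W$, denoted $b_n\zeta(\theta)$ and $b_n\tilde\zeta(\theta)$. The maps $\zeta,\tilde\zeta$ are strictly increasing and equal $z(\theta)+o(1)$. They send the uniform law on $Q$ to laws at total variation distance $o(1)$.

**(B)** We have $d_{TV}(\mathcal K(x),\mathcal K(y))\le C\tau$ whenever $x$ has distinct entries and, for some $\theta,\tilde\theta\in Q$, either

- (B1) $\tilde\theta=\theta$, and $x,y$ are $x(\theta),y(\theta)$ with any entry in $\mathcal W$ removed; or
- (B2) $\theta_0$ is supercritical, $x=x(\theta)$, $y=y(\tilde\theta)$, and $\zeta(\theta)=\tilde\zeta(\tilde\theta)$.

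These claims imply Theorem 1. For (b), first let $\theta$ be uniform on $Q$, and note that $x(\theta)$ almost surely has distinct entries. In the supercritical case, (A) lets us couple two variables $\theta,\tilde\theta$, each uniform on $Q$ given $Y$, so that (B2) holds with conditional probability $1-o(1)$. In the subcritical case use (B1), where nothing is removed. By (3.2) and (3.3), the upper limit of the distance in (b) is at most $C\gamma$. Any density can be approximated in $L^1$ by one with compact support in the noncritical values, and then by mixtures of uniform laws on intervals of length $\gamma$. Letting $\gamma\to0$ proves (b).

For (a), take $\theta_0=\theta$. The subcritical case is (B1). In the supercritical case, condition on $Y$ and realize $\mathcal K(x(\theta))$ as the law at time $\tau$ of Dyson Brownian motion,
$$dX_k=\sqrt2\,dB_k+\sum_{l\ne k}\frac{ds}{X_k-X_l},\qquad X(0)=x(\theta),$$
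which has a unique strong solution [1, Section 4.3]. Let $X_*$ be the particle starting in $\mathcal W$. By Weyl's inequality all particles move by $O_p(\sqrt{\tau n})=o_p(b_n)$. With high probability, $X_*$ thus stays at distance at least $\gamma b_n/2$ from the others and ends as the particle nearest to $b_nz_0$.

The others follow Dyson Brownian motion in dimension $n-1$ with the extra drift $(1/(X_k-X_*))_k$. Stop this drift when the separation fails. Its squared norm is then at most $4n/(\gamma b_n)^2\le C$. By Girsanov's theorem and Pinsker's inequality, absorbing it into the driving Brownian motions changes their law by $O(\sqrt\tau)$ in total variation. Hence the law of the remaining particles is within $o(1)$ of $\mathcal K(x)$, with $x$ as in (B1). The same holds for $\tilde v$. Now (B), (3.2) and (3.3) give (a) as $\gamma\to0$.

Subsection 3.1 collects the probabilistic estimates. Subsection 3.2 proves (A), and Subsections 3.3 and 3.4 prove (B) by checking the conditions of Lemma 2.

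### 3.1 Semicircle Law and Outer Eigenvalues

Let $\mu_{sc}$ be the semicircle law on $[-2,2]$, let $m_{sc}(z)=\int(z-s)^{-1}d\mu_{sc}(s)$, and let $d_K$ be the Kolmogorov distance. The first lemma is a standard form of the semicircle law. We include the argument because a rate is needed under a $q$th moment.

**Lemma 3.** *Let $H$ be a principal submatrix of $Y$ on a deterministic set of $n-O(1)$ indices. For a deterministic unit vector $u$, let $\mu_u$ be the spectral measure of $H/\rho$ at $u$. Then $\mathbb E\,d_K(\mu_u,\mu_{sc})\le Cn^{-c}$, uniformly in $u$. The same holds for the empirical spectral distribution.*

*Proof.* Let $z=E+i\eta$ with $|E|\le4$ and $0<\eta\le1$. Put $G=(z-H/\rho)^{-1}$ and $\bar m=\mathbb EG_{11}$. With $G^{(1)}$ the resolvent of the minor, Schur's formula gives
$$\frac1{G_{11}}=z-\bar m-\mathcal R,\qquad\mathcal R=\frac{H_{11}}\rho+\frac1{\rho^2}\sum_{i,j\ne1}H_{1i}H_{1j}G_{ij}^{(1)}-\bar m.$$
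The terms with $i\ne j$ sum to $O(n^{-1/2}/\eta)$ in $L^2$. By the von Bahr–Esseen inequality, replacing each $H_{1i}^2$ by its mean costs $O(n^{2/q-1}/\eta)$ in $L^{q/2}$. Changing or deleting a row and its column changes a resolvent trace by $O(1/\eta)$, so the row martingale gives $n^{-1}\operatorname{tr}G^{(1)}-\bar m=O(n^{-1/2}/\eta)$ in $L^2$. Therefore
$$\mathbb E|\mathcal R|\le Cn^{-c}\eta^{-1},\qquad\mathbb E\big|G_{11}-(z-\bar m)^{-1}\big|\le Cn^{-c}\eta^{-3}.$$
Now $\bar m^2-z\bar m+1=(\bar m-m_{sc})(\bar m-1/m_{sc})$, and the last factor has imaginary part at most $-\eta$. It follows that $\mathbb E|G_{11}-m_{sc}|\le Cn^{-c}\eta^{-5}$.

By sign invariance the variables $G_{ij}$, $i<j$, are orthogonal in $L^2$. By exchangeability $\mathbb E|G_{12}|^2\le C/(n\eta^2)$. Hence $\mathbb E|u^TGu-m_{sc}|\le Cn^{-c}\eta^{-5}$.

The Cauchy law of scale $\eta$ has mass at most $\sqrt\eta$ outside $[-\sqrt\eta,\sqrt\eta]$. Convolving both measures with it shows that every half-line $I$ satisfies
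$$\mu_u(I)\ge\mu_{sc}(I)-C\sqrt\eta-\int_{-4}^4|u^TGu-m_{sc}|\,dE.$$
Apply this to $I$ and its complement, with $\eta$ a small negative power of $n$. Averaging over coordinate vectors gives the last assertion. ∎

From now on let $J=\emptyset$ if $\alpha>3$, and $J=\{i:\max(|v_i|,|\tilde v_i|)>n^{-\beta}\}$ otherwise. Then $|J|$ is bounded. Let $H=Y_{J^cJ^c}$ have eigenvalues $\lambda_j$ and unit eigenvectors $u_j$. Its eigenvalues are the reference family for Lemma 2. Set
$$a_j=\|Y_{JJ^c}u_j\|^2,\qquad w_j=\langle v_{J^c},u_j\rangle^2+\langle\tilde v_{J^c},u_j\rangle^2,\qquad\omega_j=\frac1\tau\Big(\frac{a_j}{|\lambda_j|}+|\lambda_j|w_j\Big)+n^{-2}.$$

**Lemma 4.** *The sum $\sum_{\rm out}(a_j/n+w_j)$ is negligible. There is a splitting $\omega_j=\omega_j'+\omega_j''$ into nonnegative parts for which the left side of (2.2) is negligible.*

*Proof.* Write $H=H_0+S$, where $S$ keeps the entries of modulus above $n^{1/2-\delta}$. We use the following case of [3, Theorem 2.6 and (2.4)]. Suppose an $n\times n$ symmetric matrix has independent centered entries, with variance at most $1/n$ and modulus at most $1/\mathsf q$, where $2\le\mathsf q\le n^{1/13}$. Then its norm is at most $2+C\sqrt{\log n}/\mathsf q$ with high probability.

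Applied to $H_0/\rho$, this gives $\|H_0\|\le(2+\kappa/2)\rho$ with high probability. By Weyl's inequality, $|\lambda_j(S)|\ge\kappa|\lambda_j|/6$ for outer $j$. Thus for $r=1,2$,
$$\sum_{\rm out}|\lambda_j|^r\le(6/\kappa)^r\sum_{i,l}|S_{il}|^r,\qquad\mathbb E\sum_{i,l}|S_{il}|^r\le Cn^{2-(1/2-\delta)(q-r)}.$$
Taking $r=2$ shows that $N_{\rm out}/n$ is negligible, where $N_{\rm out}$ is the number of outer indices. By (3.1), so is
$$n^{-1}\sum_{\rm out}|\lambda_j|\ \text{ if }\alpha>3,\qquad n^{-1-2\beta}\sum_{\rm out}\lambda_j^2\ \text{ if }\alpha\le3.\tag{3.4}$$
Invariance under signed permutations gives $\mathbb E[w_j\mid\lambda]\le C/n$. Since $Y_{JJ^c}$ is independent of $H$, Rosenthal's inequality gives $\mathbb E[a_j^{q/2}\mid H]\le C$. The first assertion follows from the conditional Markov inequality.

If $\alpha>3$, then $a_j=0$ and $\sum_{\rm out}\omega_j$ is negligible by (3.4). Take $\omega''=0$.

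Suppose $\alpha\le3$. Conjugating $H$ by random signs turns $\langle v_{J^c},u_j\rangle$ into a Rademacher sum whose coefficient vector has norm at most $n^{-\beta}$. Hoeffding's inequality gives $\max_jw_j\le Cn^{-2\beta}\log n$ with high probability. Hence
$$\sum_{\rm out}\lambda_j^2w_j^2\le Cn^{-2\beta}\log n\sum_{\rm out}\lambda_j^2w_j,$$
which is negligible by (3.4). Choose $c_1>0$ such that $n^{2c_1}N_{\rm out}/n$ is negligible, and let
$$\omega_j''=\frac{a_j\mathbf 1\{a_j>n^{c_1}\}}{\tau|\lambda_j|}.$$
Since $\lambda_j^2\ge n$ for outer $j$, the sum $\sum_{\rm out}\omega_j'^2$ is negligible. Finally, $\mathbb E[\omega_j''\mid H]\le Cn^{-c_1(q/2-1)}/(\tau|\lambda_j|)$ and $\ell_j$ depends only on $H$. So $\sum_{\rm out}\omega_j''/\ell_j$ is negligible by (2.1). ∎

### 3.2 The Outlier

Put $m(E)=\rho^{-1}m_{sc}(E/\rho)$. For real $|E|>2\rho$,
$$E=\frac1m+\rho^2m,\qquad|m|<\frac1\rho,\qquad1\le Em\le2.\tag{3.5}$$
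Let $\theta_0$ be supercritical, and work on $\Omega$. If $\mu_v$ is the spectral measure of $Y/\rho$ at $v$, then
$$v^T(z-b_n^{-1}Y)^{-1}v-b_nm(b_nz)=\int\frac{d(\mu_v-\mu_{sc})(s)}{z-\rho s/b_n}.$$
Both measures vanish where $|\rho s/b_n-z_0|<3\gamma$. For complex $|z-z_0|\le2\gamma$, the integrand restricted to the complement of that set has total variation $O(1/\gamma)$. By Lemma 3 the difference is negligible, uniformly in such $z$. By Cauchy's estimate, so is its derivative for $|z-z_0|\le\gamma$.

Let $T(z)$ be the reciprocal of $v^T(z-b_n^{-1}Y)^{-1}v$, and define $\tilde T$ likewise. The function $b_nm(b_nz)$ tends to $1/z$ if $\alpha<4$ and to $m_{sc}(z)$ if $\alpha=4$. On $[z_0-\gamma,z_0+\gamma]$, both $T$ and $\tilde T$ therefore converge in $C^1$ to the inverse of $\theta\mapsto z(\theta)$, which has derivative at least one. Moreover $T-\tilde T$ is negligible in $C^1$.

A point $b_nz\in\mathcal W$ is an entry of $x(\theta)$ exactly when $T(z)=\theta$. Thus $\zeta=T^{-1}$ and $\tilde\zeta=\tilde T^{-1}$ on $Q$. The image of the uniform law under $\zeta$ has density $\gamma^{-1}T'\mathbf 1\{T\in Q\}$, and (A) follows. We also see that $\theta-\tilde\theta$ and $\zeta(\theta)-\tilde\zeta(\tilde\theta)$ are negligible, uniformly over the pairs in (B).

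### 3.3 Spectral Shift near the Bulk

Fix a pair in (B), and write $t=b_n\theta$ and $\tilde t=b_n\tilde\theta$. All estimates below are uniform in the pair. Condition (C1) holds by interlacing, for any fixed $d\ge|J|+2$. Condition (C2) follows from Lemma 3, because $\mu_{sc}([2-4\kappa,2])\ge\frac32\kappa^{3/2}$.

For (C3), first keep all the eigenvalues. Krein's spectral shift function $\xi_v=N_{x(\theta)}-N_{\operatorname{spec}Y}$ takes values in $\{0,1\}$, and
$$\exp\int\frac{\xi_v(E)}{E-z}\,dE=\frac{\det(z-Y-tvv^T)}{\det(z-Y)}=1-t\,v^T(z-Y)^{-1}v.$$
Its Poisson integral at a point $z$ of the upper half-plane is therefore
$$\pi^{-1}\arg\big(t^{-1}-v^T(z-Y)^{-1}v\big)\in(0,1).\tag{3.6}$$
Define $\xi_{\tilde v}$ in the same way, so that $\xi=\xi_{\tilde v}-\xi_v$.

Let $\varepsilon_1$ be a negligible bound for $d_K(\mu_v,\mu_{sc})$, $d_K(\mu_{\tilde v},\mu_{sc})$ and $|\rho/t-\rho/\tilde t|$. Put $\eta=\varepsilon_1^{1/4}$, and take $z=\rho(E+i\eta)$ with $|E|\le4$. For both directions, $\rho$ times the number inside the argument in (3.6) equals
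$$\rho/t-m_{sc}(E+i\eta)+O(\varepsilon_1/\eta).$$
The main term has imaginary part at least $c\eta$. So the Poisson integral of $\xi$ at $z$ is $O(\varepsilon_1/\eta^2)$. For an interval $I\subset[-3\rho,3\rho]$, Poisson smoothing at height $\eta\rho$ changes $\mathbf 1_I$ by $O(\rho\sqrt\eta)$ in $L^1$. Consequently $\rho^{-1}|\int_I\xi|\le C\varepsilon_1^{1/8}$, which is negligible.

The removal in (B1) alters $\xi$ only between $b_n\zeta(\theta)$ and $b_n\tilde\zeta(\theta)$. This interval misses $[-3\rho,3\rho]$ if $\alpha<4$, and its length divided by $\rho$ is negligible if $\alpha=4$. Thus (C3) holds.

### 3.4 Spectral Shift away from the Bulk

By Lemma 4, only the last requirement of (C4) remains. For $E\in\mathcal W$, (3.6) shows that $\xi_v(E)=\mathbf 1\{E<b_n\zeta(\theta)\}$. Hence $\xi=0$ on $\mathcal W$ in both (B1) and (B2). Outside $\mathcal W$ the removal does not affect $\xi$.

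Take $E\notin\mathcal W$ with $|E|>(2+2\kappa)\rho$, different from all the eigenvalues involved, and write $m=m(E)$. We claim that
$$\Big|\frac1{tm}-1\Big|\ge c\qquad\text{for every }t\in b_nQ.\tag{3.7}$$
In the subcritical case, $|1/m|\ge\rho\ge(1+c)t$. In the supercritical case $t\ge\rho$, and (3.5) gives $2|1/m-t|\ge|E-t-\rho^2/t|$. Since $t+\rho^2/t=b_n(z(\theta)+o(1))$ and $|z(\theta)-z_0|\le\gamma/2$, the right side is at least $\gamma b_n/3$. This proves (3.7). By continuity, $1/(tm)-1$ has the same sign for all $t\in b_nQ$.

Let $V=(Y_{J^cJ},v_{J^c})$, a matrix with $|J|+1$ columns, and put
$$M=\begin{pmatrix}E-Y_{JJ}&-v_J\\-v_J^T&t^{-1}\end{pmatrix}-V^T(E-H)^{-1}V.$$
Count the negative eigenvalues of $\left(\begin{smallmatrix}E-Y&-v\\-v^T&1/t\end{smallmatrix}\right)$ by taking the Schur complement first of $1/t$ and then of $E-H$. With $n_-$ denoting the number of negative eigenvalues, this gives
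$$N_{x(\theta)}(E)=N_\lambda(E)+n_-(M).\tag{3.8}$$

Let $\Pi$ project onto the eigenvectors of $H$ that are not outer. The function $s\mapsto\mathbf 1\{|s|\le2+\kappa\}/(E-\rho s)$ has total variation $O(1/(\kappa|E|))$, and $V$ is independent of $H$. By Lemma 3 and polarization, any two columns $u,u'$ of $V$ satisfy
$$\big|u^T(E-H)^{-1}\Pi u'-m\,u^Tu'\big|\le\varepsilon_2\frac{\|u\|\|u'\|}{|E|},$$
where $\varepsilon_2$ is negligible and does not depend on $E$. The quantities
$$\rho^{-2}Y_{JJ^c}Y_{J^cJ}-I,\qquad\rho^{-1}Y_{JJ^c}v_{J^c},\qquad\rho^{-1}Y_{JJ}$$
are also negligible, by the von Bahr–Esseen and Chebyshev inequalities. Put $\Delta=\operatorname{diag}(|m|^{1/2}I_J,|m|^{-1/2})$ and $\varsigma=\operatorname{sgn}E$. Using (3.5), we obtain
$$\Delta M\Delta=M_0+R-\sum_{\rm out}\frac{(\Delta V^Tu_j)(\Delta V^Tu_j)^T}{E-\lambda_j},\tag{3.9}$$
where $R$ is negligible uniformly in $E$, and
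$$M_0=\begin{pmatrix}I&0\\-\varsigma v_J^T&1\end{pmatrix}\begin{pmatrix}\varsigma I&0\\0&\varsigma\big(\frac1{tm}-1\big)\end{pmatrix}\begin{pmatrix}I&-\varsigma v_J\\0&1\end{pmatrix}.$$
By (3.7), $\|M_0^{-1}\|\le C$, and $n_-(M_0)$ is the same for $(t,v)$ and $(\tilde t,\tilde v)$.

If $\xi(E)\ne0$, then (3.8) forces the sum in (3.9) to have norm at least $c$ for one of the two directions. By (3.5), it follows that
$$\sum_{\rm out}\frac{a_j/|E|+|E|w_j}{|E-\lambda_j|}\ge c.$$
The terms with $|E-\lambda_j|\ge|E|/2$ total at most $2\sum_{\rm out}(a_j/n+w_j)$, which is negligible. In the other terms $|E|$ and $|\lambda_j|$ differ by at most a factor of two. Hence $\sum_{\rm out}\omega_j/|E-\lambda_j|\ge c/\tau\ge1$. This proves (C4), and Lemma 2 gives (B). The proof of Theorem 1 is complete. ∎

## 4 Tails with Index $\alpha\in(0,2]$

Fix $\theta>0$ and $v\in\mathbb S^{n-1}$, and write $X=b_n^{-1}A$. We have $b_n/n\to\infty$ under the assumptions of Theorem 2, and $b_n/n\to\sqrt{c_0/2}$ under those of Theorem 3.

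Let $\chi_1\ge\chi_2\ge\cdots$ be the ordered values of $|X_{ij}|$, $i<j$. They converge in law to the points of a Poisson process of intensity $\alpha x^{-1-\alpha}$. Almost surely these points are distinct, differ from $\theta$, and tend to zero. By [2, 16], the $k$th largest and $k$th smallest eigenvalues of $X$ are $\pm\chi_k+o_p(1)$ for fixed $k$.

Choose $q<\alpha$ close to $\alpha$. For fixed $L$,
$$\mathbb E\big[X_{12}^2\mathbf 1\{|X_{12}|\le L\}\big]\le L^{2-q}b_n^{-q}\,\mathbb E|a_{11}|^q\le C_Ln^{-19/10}.$$
Since $\max|X_{ij}|$ is tight, truncation and symmetry give, with high probability,
$$\|Xu\|\le n^{-2/5},\qquad|(Xu)_i|\le n^{-9/10},\tag{4.1}$$
for each deterministic unit vector $u$ and index $i$, with a probability bound uniform in both. The same argument applies to principal submatrices.

In particular, $X$ is within $o_p(1)$ in norm of its compression to $v^\perp$. So the eigenvalues of $P$ away from zero are, up to $o_p(1)$, the numbers $\theta$ and $\pm\chi_k$. Let $S_k$ be the sum of the two eigenvalues near $\pm\chi_k$. If $\chi_k$ sits at position $(i,j)$, put
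$$\varsigma=\operatorname{sgn}X_{ij},\qquad U_k=\sqrt n\,v_i,\qquad V_k=\varsigma\sqrt n\,v_j.$$
The position is uniformly distributed, so $U_k,V_k=O_p(1)$. Both theorems follow from the expansion
$$nS_k=\frac n{b_n}(a_{ii}+a_{jj})+\frac{\theta\chi_k}{\chi_k^2-\theta^2}\big(\chi_k(U_k^2+V_k^2)+2\theta U_kV_k\big)+o_p(1).\tag{4.2}$$
Subsection 4.1 proves it, and Subsection 4.2 applies it.

### 4.1 Sums of Paired Eigenvalues

Let $r_i,r_j$ be columns $i,j$ of $X$ with coordinates $i,j$ set to zero. Let $X'$ be $X$ with rows and columns $i,j$ set to zero. For a deterministic pair $(i,j)$, the objects $r_i,r_j,X',X_{ij}$ are independent. By (4.1), with high probability,
$$\|r_l\|\le n^{-2/5},\quad\|X'r_l\|\le n^{-4/5},\quad|v^Tr_l|\le n^{-9/10}\quad(l=i,j),\qquad|r_i^Tr_j|\le n^{-13/10}.$$
For any $c>0$, the expected number of pairs with $|X_{ij}|>c$ is bounded. By independence, the expected number of such pairs violating these bounds tends to zero. So the bounds hold with high probability at the position of $\chi_k$. There we also have $X_{ii},X_{jj}=O_p(1/n)$.

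For either choice of sign, define
$$\lambda=\pm\chi_k,\qquad\phi=\frac{e_i\pm\varsigma e_j}{\sqrt2},\qquad r=\frac{r_i\pm\varsigma r_j}{\sqrt2},\qquad s=\phi^Tv=\frac{U_k\pm V_k}{\sqrt{2n}}.$$
Then $X\phi=\lambda\phi+r+r_0$, where $r_0=(X_{ii}e_i\pm\varsigma X_{jj}e_j)/\sqrt2$. Also $Xr=X'r+(r_i^Tr)e_i+(r_j^Tr)e_j$ has norm $O_p(n^{-4/5})$. The vector
$$\psi=\phi+\frac r\lambda+\frac{\theta s}{\lambda-\theta}\,v$$
satisfies $\|\psi-\phi\|=O_p(n^{-2/5})$ and
$$(P-\lambda)\psi=r_0+\frac{Xr+\theta(v^Tr)v}\lambda+\frac{\theta s}{\lambda-\theta}Xv,$$
which has norm $O_p(n^{-4/5})$. The Rayleigh quotient of $\psi$ is thus $\lambda+\phi^T(P-\lambda)\psi+O_p(n^{-6/5})$. Using the formula for $X\phi$, this equals
$$\lambda+\frac{X_{ii}+X_{jj}}2+\frac{\|r\|^2}\lambda+\frac{\theta\lambda s^2}{\lambda-\theta}+o_p(1/n).\tag{4.3}$$
The eigenvalue of $P$ near $\lambda$ is separated from the others by a gap whose reciprocal is $O_p(1)$. By the Kato–Temple inequality, it differs from the Rayleigh quotient by $O_p(n^{-8/5})$. Finally, $\|r\|^2=(\|r_i\|^2+\|r_j\|^2)/2+o_p(1/n)$ for both signs. The terms $\lambda+\|r\|^2/\lambda$ therefore cancel when the two expressions (4.3) are added, and (4.2) follows.

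### 4.2 Recovery of the Profile

*Proof of Theorem 2.* Let $v$ have profile $\nu$. If $\chi_k<\theta$, the two eigenvalues in $S_k$ are, with high probability, $\lambda_{k+1}(P)$ and $\lambda_{n+1-k}(P)$. Define
$$Z_k=\frac{n\,|\lambda_{k+1}(P)+\lambda_{n+1-k}(P)|}{2\,|\lambda_{n+1-k}(P)|}.$$
When only $\Lambda^\circ$ is observed, use its $k$th largest and $k$th smallest entries instead. Since $n/b_n\to0$, (4.2) gives, on $\{\chi_k<\theta/2\}$,
$$\big|Z_k-|U_kV_k|\big|\le C\frac{\chi_k}\theta(U_k^2+V_k^2)+o_p(1).$$
For fixed $K$, the positions of $\chi_1,\dots,\chi_K$ are asymptotically independent and uniform. Hence for bounded Lipschitz $h$,
$$\frac1K\sum_{k\le K}h(Z_k)\longrightarrow\iint h(ss')\,d\nu(s)\,d\nu(s')$$
in probability, as $n\to\infty$ and then $K\to\infty$. The statistic does not involve $\theta$, so this holds for random $\theta$ too.

By Fatou's lemma, $\int s^2d\nu\le1$. The law of the product $ss'$ determines $(\int s^a\,d\nu)^2$ for $0<a<2$. By uniqueness of the Mellin transform it determines $\nu$ on $(0,\infty)$, and hence $\nu$. For two different profiles, some $h$ therefore has different limits. This gives tests with arbitrarily small error probabilities, so both distances tend to one. ∎

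*Proof of Theorem 3.* With high probability, $S_1$ is the sum of the extreme entries of $\Lambda^\circ$. It is also whichever of $\lambda_1(P)+\lambda_n(P)$ and $\lambda_2(P)+\lambda_n(P)$ is smaller in modulus. It can thus be read from either observation.

By (4.2), for $v=e_1$ the variable $nS_1$ converges in law to $Z=\sqrt{2/c_0}\,(a_{11}+a_{22})$. For the constant vector it converges to
$$Z+\frac{2\theta E_2}{E_2\pm\theta},$$
where the sign is uniform and $Z,E_2,\theta$ and the sign are independent. The added term is almost surely nonzero, so its characteristic function is not identically one near the origin. The two limit laws are therefore different. Since total variation is lower semicontinuous under weak convergence, both distances have positive lower limits. ∎
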